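\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proofof}[1]{\par\medskip\noindent{\bf Proof of #1:} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\A}{\mathbb{A}}
\newcommand{\pz}{{\bullet}}
\newcommand{\avg}{y_{\rm avg}}

\begin{document}

\title{Request-Based Gossiping with One-Sided Virtual Gossips\\ Can Be Exponentially Slow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Mou, Morse, Anderson and Yu proposed two deadlock-free request-based gossiping protocols for distributed averaging. The protocols differ only when an agent finds that its value equals that of its preferred neighbor. In their Protocol II that agent alone updates its neighbor queue, while in their Protocol III both agents do. Protocol III is known to converge in polynomial time. We ask whether a rule about exact ties can matter when the initial values are generic, and show that it can make an exponential difference. We construct graphs with $n$ agents and bounded degree, together with initial queues, on which Protocol II needs $2^{\Omega(n)}$ steps for an open set of initial values. An upper bound valid on all graphs shows that for bounded degree this is optimal up to the constant in the exponent. On a second family of graphs, with growing degree and again with prescribed initial queues, we let the initial values be independent samples from any nondegenerate distribution. With probability tending to one, some agents then do not gossip at all during the first $2^{\Omega(n^{1/3}/\log n)}$ steps.
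\end{abstract}

\section{Introduction}

Many coordination tasks in networks of sensors or robots reduce to computing an average by local communication \cite{xiao,boyd,nedic}. In the {\em distributed averaging problem} there are $n>1$ agents, identified with the vertices of a simple, undirected, connected graph $\A$ with $m$ edges. Agent $i$ is given a real number $y_i$. By exchanging messages with its neighbors in $\A$, it is to compute
$$\avg=\frac1n\sum_{i=1}^n y_i .$$

Gossiping solves the problem by letting disjoint pairs of neighbors repeatedly average their values. The pairs may be drawn at random \cite{boyd} or selected deterministically \cite{pieee}. A deterministic selection has to prevent agents from waiting for one another forever. This has been done with a global ordering of the agents \cite{mehyar}, with a centrally computed schedule \cite{pieee}, and by having each agent read all of its neighbors' values at every step \cite{alex}.

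Liu, Mou, Morse, Anderson and Yu \cite{source}, building on \cite{cdc11,cdc12}, showed that none of these devices is necessary. In their protocols each agent keeps a queue of its neighbors and approaches only the one in front. If the two values happen to be equal, the agent records a ``virtual gossip'' and sends that neighbor to the end of its queue. In Protocol II of \cite{source} this record is one-sided, meaning that the neighbor's queue is unaffected. In Protocol III it is two-sided. Under Protocol III every agent deals with all of its neighbors within $m$ steps, and a polynomial convergence time follows. For Protocol II the corresponding period is shown in \cite{source} to be finite on every graph and at most $n-1$ on trees. Its size on general graphs is left open there, and we know of no later bound.

The two protocols generate the same run as long as no exact tie is met. It is therefore natural to ask whether the choice between them matters for typical data, such as noisy measurements. The purpose of this paper is to show that it does. Gossips create ties, and with one-sided records these ties can drive a binary counter stored in the queues. We prove three results about Protocol II.
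\begin{enumerate}
\item On any graph with maximum degree $d$, every agent deals with all of its neighbors within $2md^n$ steps. The underlying bound counts certain walks in $\A$ and equals $n-1$ on trees (Theorem \ref{upper}).
\item There are graphs of maximum degree $27$, with suitable initial queues, on which the period and the convergence time are $2^{\Omega(n)}$ for an open set of initial values (Theorem \ref{lower}). For bounded degree this settles the question left in \cite{source}, up to the constant in the exponent.
\item There are graphs of growing degree, with suitable initial queues, on which the slowdown occurs with probability tending to one for independent and identically distributed initial values (Theorem \ref{random}). If the values are uniform on $[0,1]$, for instance, two agents still differ by $0.99$ after $2^{\Omega(n^{1/3}/\log n)}$ steps.
\end{enumerate}

Exponential convergence times are known for equal-neighbor consensus algorithms on directed or time-varying graphs \cite{degree,charron}. In contrast, our graph is fixed and undirected, and every update matrix is symmetric and doubly stochastic. Closer in spirit are results on deterministic walks. A rotor walk covers an undirected graph in polynomial time \cite{yanovski}, but on a directed graph it can act as a binary counter \cite{arrival}. A walk which always takes the least recently used edge can also need exponential time \cite{cooper}. We borrow the idea of a counter from this literature, and the use of covering graphs to keep agents in identical states from \cite{angluin}. The work here lies in building a counter out of averaging and virtual gossips, and in making the protocol reach it from generic or random data.

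\section{Gossiping}

Agent $i$ holds a {\em gossip variable} $x_i(t)$, $t=0,1,2,\ldots$, with $x_i(0)=y_i$. Neighbors $i$ and $j$ {\em gossip} at time $t$ if they set
$$x_i(t+1)=x_j(t+1)=\tfrac12\big(x_i(t)+x_j(t)\big).$$
The pairs which gossip at one time are disjoint, and all other agents keep their values. As in \cite{source}, arithmetic is exact. The {\em error} at time $t$ is
$$e(t)=\max_i|x_i(t)-\avg|,$$
and the {\em $\epsilon$-convergence time} is the first $t$ for which $e(t)\le\epsilon\, e(0)$.

\subsection{Gossiping Sequences}

The sequence $x(t)$, $t>0$, is {\em repetitively complete with period $T$} if, for any $T$ successive times, the edges whose two agents hold equal values at one or more of these times form a connected spanning subgraph of $\A$.\footnote{The definition in \cite{source} is phrased in terms of consistent sequences of primitive gossip matrices, and is equivalent to this one. A primitive gossip matrix which maps $x(t-1)$ to $x(t)$ can only induce edges whose agents agree at time $t$. Conversely, averaging over the connected components formed by these edges maps $x(t-1)$ to $x(t)$ and induces all of them.}

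Progress can be measured by the indicator $V(t)=\sum_{i<j}|x_i(t)-x_j(t)|$. The next estimate is known \cite{mehyar,source}. We include a proof in order to have it in a form which does not refer to a particular protocol.

\begin{lemma}\label{contract}
Suppose that in any $T$ successive steps, each pair of neighbors gossips or holds equal values at least once. Then $V(t+T)\le(1-4/n^2)V(t)$ for all $t$, and
\begin{equation}\label{rate}
e(t)\le n\left(1-\frac4{n^2}\right)^{\lfloor t/T\rfloor}e(0).
\end{equation}
\end{lemma}

\begin{proofof}{Lemma \ref{contract}}
Let $S_k$ denote the sum of the $k$ largest values. No gossip increases $S_k$, the total $S_n$ is constant, and $V=2\sum_{k<n}S_k-(n-1)S_n$. Let $z_1\ge\cdots\ge z_n$ be the values at time $t$, and regard simultaneous gossips as performed one after another.

Suppose $z_k>z_{k+1}$, and let $U$ be the set of agents holding $z_1,\ldots,z_k$. Until a gossip joins $U$ to its complement, the values in $U$ are at least $z_k$ and the others are at most $z_{k+1}$. Since $\A$ is connected, such a gossip must occur within $T$ steps. Just before the first one, every $k$-set other than $U$ has sum at most $S_k-(z_k-z_{k+1})$. After it, the sum over a $k$-set is the average of the previous sums over that set and over its image under the exchange of the two gossiping agents. These two sets are not both $U$, so $S_k$ drops by at least $(z_k-z_{k+1})/2$.

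Summing over $k$ gives $V(t)-V(t+T)\ge z_1-z_n$. Moreover
$$V(t)=\sum_{k<n}k(n-k)(z_k-z_{k+1})\le\frac{n^2}4(z_1-z_n).$$
This proves the first assertion. The second follows from $ne(t)\le V(t)\le n^2e(t)$.
\end{proofof}

\section{Request-Based Gossiping}

Each agent $i$ keeps a {\em queue} which lists each of its neighbors once. The initial order is arbitrary. The neighbor $i^*$ currently in front is agent $i$'s {\em preferred neighbor}, and at each step agents $i$ and $i^*$ learn each other's values. We call agent $i$ {\em requesting} if $x_i>x_{i^*}$, {\em tied} if $x_i=x_{i^*}$, and {\em listening} if $x_i<x_{i^*}$. A requesting agent places a request with its preferred neighbor. In these terms the two protocols of \cite{source} read as follows.

\medskip\noindent{\bf Protocol II:} At each step all agents act simultaneously.
\begin{enumerate}
\item A listening agent which has received requests accepts the requester standing earliest in its queue. The two gossip, and each moves the other's label to the end of its queue.
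\item A tied agent moves the label of its preferred neighbor to the end of its queue. This is a {\em virtual gossip}.
\end{enumerate}
Nothing else changes. In particular, requesting and tied agents accept no requests.

\medskip\noindent{\bf Protocol III:} In addition to the above, whenever agent $i$ is tied, agent $i^*$ moves the label $i$ to the end of its own queue. Labels moved in the same step keep their relative order.

\medskip
Let us say that agent $i$ {\em serves} neighbor $j$ when it moves $j$ to the end of its queue. An agent completes a {\em round} when it has served all of its neighbors. It is shown in \cite{source,cdc11} that under Protocol III every agent completes a round in any $m$ successive steps. By Lemma \ref{contract}, the $\epsilon$-convergence time of Protocol III is thus $O(n^2m\log(n/\epsilon))$ for all graphs, initial queues and initial values. From now on all agents follow Protocol II.

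The following fact will be used often. If two agents prefer each other, then either both are tied, or the one with the smaller value accepts the other, which is first in its queue. Therefore:
\begin{itemize}
\item[(M)] Two agents which prefer each other serve each other, and after the step both hold the average of their two values.
\end{itemize}

\subsection{An Upper Bound}

A {\em path} from $i$ is a walk $(v_0,\ldots,v_k)$ in $\A$ with $v_0=i$, $k\ge1$, and no repeated vertex. A {\em lasso} from $i$ is a walk $(v_0,\ldots,v_k)$ such that $(v_0,\ldots,v_{k-1})$ is a path from $i$ and $v_k=v_l$ for some $l\le k-3$. Write $P_i$ and $C_i$ for the numbers of paths and lassos from $i$. These walks are closely related to the sequences of queue leaders used in \cite{source} to prove that the period is finite.

\begin{theorem}\label{upper}
Let $\A$ have maximum degree $d$, and put $T=\max_i(P_i+2mC_i)$. For all initial queues and initial values, every agent completes a round in any $T$ successive steps of Protocol II. Hence (\ref{rate}) holds, and the gossiping sequence is repetitively complete with period $T+1$. If $\A$ is a tree then $T=n-1$, and in general
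$$T\le\min\big\{2m\,d^{\,n},\ 4m^2\,2^{m-n+1}\big\}.$$
\end{theorem}

The proof rests on one lemma. Give each path weight $1$ and each lasso weight $2m$. For a path or lasso $\pi=(v_0,\ldots,v_k)$, let $W(\pi)$ be the total weight of the paths and lassos which begin with $\pi$, including $\pi$ itself. Say that $\pi$ is {\em held} on a finite interval $I$ of times if, for each $l<k$, agent $v_l$ prefers $v_{l+1}$ throughout $I$ and does not serve it before the last time in $I$.

\begin{lemma}\label{held}
If $\pi$ is held on $I$, then $|I|\le W(\pi)$.
\end{lemma}

\begin{proofof}{Lemma \ref{held}}
Before the last time in $I$, agent $v_{l+1}$ neither gossips with $v_l$ nor prefers it, for in either case $v_l$ would serve $v_{l+1}$. In particular $v_{l+1}$ does not serve $v_l$.

Suppose first that $\pi$ is a lasso, and consider a time in $I$ other than the last. No agent on the cycle of $\pi$ is tied. An agent $v$ of least value on the cycle is therefore listening, and it receives a request from its predecessor on the cycle. It does not accept that request, so it accepts one from a neighbor standing earlier in its queue. Now count, over all agents on the cycle, the labels which stand ahead of the agent's predecessor on the cycle. This count is less than $2m$, and we have shown that it decreases at each time in $I$ except possibly the last. Thus $|I|\le2m$.

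For paths we use downward induction on $k$. A label which $v_k$ serves during $I$ stays behind $v_{k-1}$ for the rest of $I$. So for each neighbor $j\neq v_{k-1}$ of $v_k$, the times in $I$ at which $v_k$ prefers $j$ form an interval on which $(\pi,j)$ is held. Here $(\pi,j)$ is a lasso or a longer path. Agent $v_k$ prefers $v_{k-1}$ at most once in $I$. Hence $|I|\le1+\sum_jW(\pi,j)=W(\pi)$.
\end{proofof}

\begin{proofof}{Theorem \ref{upper}}
Fix a starting time. Until agent $i$ completes a round, it prefers a neighbor $j$ which it has not yet served. By Lemma \ref{held} it serves $j$ after preferring it for at most $W(i,j)$ steps. A round therefore takes at most $\sum_jW(i,j)=P_i+2mC_i$ steps. When $i$ serves $j$ at time $t$, the two agree at time $t$ or at time $t+1$, which gives the period.

In a tree, $P_i=n-1$ and $C_i=0$. In general, paths and lassos are nonbacktracking walks of length at most $n$, so $P_i+C_i\le d\sum_{k<n}(d-1)^k\le d^n$. Finally, the edge sets of the paths from $i$ to a given vertex $j$ lie in one coset of the binary cycle space of $\A$. There are thus at most $2^{m-n+1}$ such paths, and each extends to fewer than $\deg j$ lassos by one more step. This gives $P_i+C_i\le2m\,2^{m-n+1}$.
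\end{proofof}

\subsection{An Exponential Lower Bound}\label{counter}

The exponential growth permitted by Theorem \ref{upper} does occur, and it does not require any equalities among the initial values.

\begin{theorem}\label{lower}
Let $L\ge3$ and $n=32(L+1)$. There are a connected graph with $n$ vertices and maximum degree $27$, initial queues, and a nonempty open cone $\mathcal U\subset\mathbb R^n$ with the following property. For every $x(0)\in\mathcal U$, the sequence generated by Protocol II is not repetitively complete with any period $T\le2^L$, and
$$e(t)\ge\tfrac12\,3^{-t/2^L}e(0),\qquad t\ge0 .$$
\end{theorem}

For example, with $992$ agents the period of Protocol II exceeds $10^9$, whereas a round of Protocol III on the same graph takes fewer than $14{,}000$ steps. Theorems \ref{upper} and \ref{lower} together give the following.

\begin{corollary}
Fix $d\ge27$. Take the worst case over connected graphs with at most $n$ vertices and maximum degree at most $d$, over initial queues, and over initial values. Then the least period of Protocol II is $2^{\Theta(n)}$, and its $\epsilon$-convergence time is $2^{\Theta(n)}\log(1/\epsilon)$, uniformly in $0<\epsilon\le\frac14$.
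\end{corollary}

We obtain Theorem \ref{lower} from a simpler system which allows parallel edges and idle steps. A {\em chain} consists of {\em sites} $0,1,\ldots,L$ holding values $u_0,\ldots,u_L$. Sites $s-1$ and $s$ are joined by a set of parallel {\em links}, called {\em bundle $s$}. The queue of a site lists each of its links once, together with some symbols $\pz$ called {\em pauses}.

Protocol II is run on a chain with links in place of neighbors. A site is tied if its front symbol is a pause or a link to a site of equal value. It then {\em passes} this symbol, that is, moves it to the end of its queue. A site whose front link leads to a smaller value places a request on that link. A site whose front link leads to a larger value accepts the request, if any, whose link stands earliest in its queue. The two sites then gossip, and both move that link to the end. Fact (M) holds for a link which is in front at both of its ends.

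The chain we need has parameters $L\ge3$, $M\ge1$ and $r\ge1$. Theorem \ref{lower} uses only $M=1$, and larger $M$ will be needed in \S\ref{typical}. Put $h=r+3$. For $2\le s\le L-1$, bundle $s$ consists of links $a_k^s,b_k^s,c_k^s$, $1\le k\le M$. Bundles $1$ and $L$ contain only the links $a_k^1$ and $a_k^L$. Write $\pz^j$ for $j$ successive pauses, and define {\em blocks} of length $h$ by
$$R_k^s=a_k^s\;\pz^r\;b_k^s\;c_k^s\quad(2\le s\le L-1),\qquad\qquad R_k^L=a_k^L\;\pz^{r+2}.$$
For $2\le s\le L-1$ let
$$F_k^s=b_k^s\;R_k^{s+1}\;a_k^s\;\pz^{r+1},\qquad\qquad G_k^s=c_k^s\;\pz^{r+3}.$$
The initial queues will be rotations of the following words, in which products denote concatenation in the order $k=1,\ldots,M$:
\begin{equation}\label{words}
\begin{array}{ll}
\text{site }0: & \prod_k\big(a_k^1\;\pz^{2h-1}\big),\\[4pt]
\text{site }1: & \prod_k\big(\pz\;R_k^2\;a_k^1\;\pz^{r+1}\big),\\[4pt]
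\text{site }s,\ 2\le s\le L-1: & \big(\prod_kF_k^s\big)\;\pz^2\;\big(\prod_kG_k^s\big),\\[4pt]
\text{site }L: & \prod_k\big(a_k^L\;\pz^{2h-1}\big).
\end{array}
\end{equation}
We say that the chain is {\em armed} if $u_0\le u_1<u_2<\cdots<u_L$ and the queues are the rotations of (\ref{words}) which begin with $\pz^ha_1^1$ at site $0$, with $R_1^2$ at site $1$, with $c_1^s$ at each site $2\le s\le L-1$, and with $a_1^L$ at site $L$.

Roughly speaking, each time site $s-1$ reaches a block it calls on site $s$. Site $s$ turns $M$ calls back using the words $G_k^s$, and then hands $M$ calls on to site $s+1$ using the words $F_k^s$. Every site thus halves the frequency of calls.

\begin{proposition}\label{armed}
Suppose that the chain is armed at time $t_0$. Then $u_0\le\cdots\le u_L$ at all later times, and for every $\nu\ge1$ the $\nu$th gossip on bundle $L$ from time $t_0$ on occurs no earlier than $t_0+\nu2^L$. Until the first of these gossips, $u_{L-1}<u_L$ and site $L$ is requesting on $a_1^L$.
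\end{proposition}

\begin{proofof}{Proposition \ref{armed}}
Call bundle $s$ {\em level} if $u_{s-1}=u_s$ and {\em strict} if $u_{s-1}<u_s$. A gossip on bundle $s$ preserves the order of the values, makes bundle $s$ level, and makes the adjacent bundles strict. A strict bundle stays strict until a gossip occurs on it. Since the values are ordered, requests go only from a site $s$ to site $s-1$. Therefore:
\begin{itemize}
\item[(G)] A gossip occurs on bundle $s$ exactly when this bundle is strict and both of its sites have a link of the bundle in front. The link used is the front link of site $s$.
\end{itemize}

Think of a queue as a cyclic word with a marker at the front symbol. Moving the front symbol to the end advances the marker. Moving any other link to the end reinserts it just before the marker. By (G), the second kind of move can happen at site $s-1$ only to a link of bundle $s$.

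For $1\le s\le L-1$, a {\em visit} of site $s$ is a maximal time interval during which its front symbol belongs to one block $R_k^{s+1}$. The site {\em enters} at the first time of the visit and {\em exits} at the first time after it. We make the following claim.

\smallskip\noindent{\bf Claim:} Site $s$ gossips on bundle $s+1$ whenever it enters, and on bundle $s$ whenever it exits. Each of its gossips on bundle $s+1$ uses a link of the block being visited.
\smallskip

We prove the claim by induction on time. Assume that it holds at all times before $\tau$. Then up to time $\tau$ the cyclic words change only by rearrangements inside blocks. It follows that each site visits its blocks in the order $1,\ldots,M,1,\ldots$, and that $a_k^s$ is in front when site $s$ exits from $R_k^{s+1}$. Since one symbol at most is moved per step, each exit comes at least $h$ steps after the preceding entry, and each entry at least $h$ steps after the preceding exit. We now trace each bundle up to time $\tau$. The state at any time in a trace is deduced using the claim at earlier times only.

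\smallskip
{\em Bundle $s$, where $2\le s\le L-1$.} We show that at the successive entries of site $s-1$, the bundle is strict and the front links of site $s$ are
\begin{equation}\label{order}
c_1^s,\ldots,c_M^s,\ b_1^s,\ldots,b_M^s,\ c_1^s,\ldots
\end{equation}
We also show that deleting $b_k^s$ and $c_k^s$ from the current arrangement of $R_k^s$ always leaves $a_k^s\,\pz^r$. Both statements hold at the first entry, because the chain was armed and by (G) no gossip has occurred on bundle $s$ since then. Suppose they hold when site $s-1$ enters $R_k^s$ at time $t$.

If site $s$ has $c_k^s$ in front, the two sites gossip on $c_k^s$, which thereby becomes the first symbol of the block. The bundle is now level, and the sites proceed as follows.
\begin{center}
\begin{tabular}{l|l|l}
time & site $s-1$ & site $s$\\\hline
$t$ & gossips on $c_k^s$ & gossips on $c_k^s$\\
$t+1,\ldots,t+r+2$ & passes the rest of the block & passes $r+2$ pauses\\
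$t+r+3$ & exits, gossips on bundle $s-1$ & passes the last pause of $G_k^s$
\end{tabular}
\end{center}

If site $s$ has $b_k^s$ in front, then by (\ref{order}) the previous visit to $R_k^s$ was of the kind just described, and so the block begins with $c_k^s$. The sites gossip on $b_k^s$. What then remains of the block is $c_k^s\,a_k^s\,\pz^r$. Let $t'$ be the next exit time of site $s$.
\begin{center}
\begin{tabular}{l|l|l}
time & site $s-1$ & site $s$\\\hline
$t$ & gossips on $b_k^s$ & gossips on $b_k^s$\\
$t+1$ & passes $c_k^s$ & enters, gossips on bundle $s+1$\\
$t+2,\ldots,t'-1$ & listens with $a_k^s$ in front & continues its visit\\
$t'$ & gossips on $a_k^s$ & exits, gossips on $a_k^s$\\
$t'+1,\ldots,t'+r$ & passes $r$ pauses & passes $r$ pauses\\
$t'+r+1$ & exits, gossips on bundle $s-1$ & passes the last pause of $F_k^s$
\end{tabular}
\end{center}
Here the gossip at time $t+1$ makes bundle $s$ strict, so the third and fourth rows follow from (G).

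In both cases $a_k^s$ and the pauses are moved only from the front, so their order in the block is preserved. In both cases the gossip on bundle $s-1$ in the last row makes bundle $s$ strict again. Site $s$ has the next link of (\ref{order}) in front one step after this gossip, or three steps after it if $F_M^s$ has just been completed. It keeps that link in front until the next entry of site $s-1$, which is at least $h>3$ steps after the exit. This establishes the two statements at the next entry.

\smallskip
{\em Bundle $L$.} Suppose that when site $L-1$ enters $R_k^L$ at time $t$, the bundle is strict and site $L$ has $a_k^L$ in front. This is so at the first entry. The sites gossip on $a_k^L$. Site $L-1$ passes $r+2$ pauses and exits at time $t+h$, and its gossip on bundle $L-1$ makes bundle $L$ strict. Site $L$ has its next link in front from time $t+2h$ on, and the next entry of site $L-1$ is no earlier than that.

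\smallskip
{\em Bundle $1$.} Suppose that when site $1$ enters $R_k^2$ at time $t$, the queue of site $0$ begins with $\pz^ha_k^1$. This is so at time $t_0$. The gossip on bundle $2$ at time $t$ makes bundle $1$ strict. Site $1$ exits at some time $t'\ge t+h$, when site $0$ has $a_k^1$ in front, and the two gossip. Site $1$ enters again at time $t'+h$. By then site $0$ has passed $h-1$ pauses, so exactly $h$ pauses precede its next link.

\smallskip
The traces cover every entry and every exit. They show that if one of these falls at time $\tau$, then (G) produces the required gossip. They also show that any gossip at time $\tau$ on a bundle $s\ge2$ uses a link of the block being visited. The claim follows.

For $2\le s\le L-1$, site $s$ enters only after a gossip on a link $b_k^s$. By (\ref{order}), its $\nu$th entry is preceded by at least $2\nu$ entries of site $s-1$. The gossips on bundle $L$ occur exactly at the entries of site $L-1$, so the $\nu$th of them is preceded by at least $\nu2^{L-2}$ entries of site $1$. These are at least $2h\ge8$ steps apart, and $8(\nu2^{L-2}-1)\ge\nu2^L$. Before the first such gossip, bundle $L$ remains strict and site $L$ cannot move $a_1^L$.
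\end{proofof}

The first table shows where one-sidedness is used. Site $s-1$ passes $b_k^s$ by a virtual gossip, yet $b_k^s$ keeps its place in the queue of site $s$, which must later wait for it.

It remains to turn the chain into a simple graph. Assume that
\begin{equation}\label{size}
2^r\ge M(3r+6)+3 .
\end{equation}
Then each bundle has fewer than $2^r$ links and each site has fewer than $2^r$ pauses. Call the initial rotations of (\ref{words}) {\em admissible} if, at every site, the front symbol is a pause or a link which is in front at both ends, and the next $r$ symbols are pauses.

Given admissible rotations, assign distinct vectors of $\mathbb Z_2^r$ to the links of each bundle. Assign distinct nonzero vectors to the pauses of each site, with the $r$ pauses just mentioned receiving the standard basis. The {\em lift} of the chain has agents $(s,g)$, where $0\le s\le L$ and $g\in\mathbb Z_2^r$. The agents with a given $s$ form {\em class $s$}. A link of bundle $s$ with vector $\gamma$ joins each $(s-1,g)$ to $(s,g+\gamma)$. A pause of site $s$ with vector $\gamma$ joins each $(s,g)$ to $(s,g+\gamma)$. The lift is simple and connected. The neighbors of $(s,g)$ correspond to the symbols of site $s$, and we give $(s,g)$ the initial queue of that site.

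\begin{lemma}\label{lift}
Run Protocol II on the lift with arbitrary initial values, and on the chain with $u_s(0)$ equal to the mean of the initial values in class $s$. Then at every time $t$ the mean of class $s$ is $u_s(t)$, and each agent in class $s$ has the queue of site $s$. For $t\ge r+1$, each agent in class $s$ holds the value $u_s(t)$.
\end{lemma}

\begin{proofof}{Lemma \ref{lift}}
At times $0,1,\ldots,r$ all preferences in the lift are mutual. By (M), each agent averages with its preferred neighbor and moves its front label to the end, whatever the values are. At time $0$ this changes the class means exactly as the values of the chain change. At times $1,\ldots,r$ each class is averaged along the $r$ coordinate directions of $\mathbb Z_2^r$, which makes it constant, while the chain passes pauses.

Suppose now that the classes are constant and the queues agree with those of the chain. An agent whose front symbol is a pause is tied. More generally, each agent is tied, requesting or listening exactly as its site is, and it receives requests on the same links. It therefore acts as its site does, and the lemma follows by induction.
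\end{proofof}

\begin{proofof}{Theorem \ref{lower}}
Take $M=1$ and $r=5$, so that $h=8$ and (\ref{size}) holds. The longest words in (\ref{words}) have length $27$. Start the chain with the rotations which begin with $\pz^{14}a_1^1$ at site $0$, with $\pz^6R_1^2$ at site $1$, with $\pz^6c_1^s$ at the sites $2\le s\le L-1$, and with $\pz^6a_1^L$ at site $L$. These are admissible. Let $\A$ be the lift, and let $\mathcal U$ be the set of initial vectors whose class means satisfy
$$u_0(0)<u_1(0)<\cdots<u_L(0),\qquad u_L(0)-\avg>\tfrac12e(0).$$
This is an open cone, and it contains the vector with $x_{(s,g)}(0)=s$.

For $x(0)\in\mathcal U$ the chain is armed at time $6$. By Proposition \ref{armed} and Lemma \ref{lift}, at each of the times $6,\ldots,6+2^L$ the agents in class $L$ hold a value larger than that of every other agent. This rules out every period $T\le2^L$.

Next put $v_s=u_s-\avg$. The $v_s$ are ordered and sum to zero, so $v_{L-1}\ge-v_L/L$. A gossip on bundle $L$ therefore replaces $v_L$ by at least $\frac12(1-\frac1L)v_L\ge\frac13v_L$. No other gossip changes $v_L$, and at most $t/2^L$ gossips occur on bundle $L$ before time $t$. Hence
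$$e(t)\ge v_L(t)\ge3^{-t/2^L}v_L(0)\ge\tfrac12\,3^{-t/2^L}e(0),$$
as required.
\end{proofof}

The long delay does not depend on resolving doubly exponentially small differences. Take $x_{(s,g)}(0)=s$ and consider the run up to the first gossip on bundle $L$. Let $\delta_s$ be the least difference of values at a gossip on bundle $s$, so that $\delta_L\ge1$. For $2\le s\le L-1$ these gossips use the links $c,b,a,c,b,a,\ldots$ in turn. The first has difference at least $1$, and each one on $a$ has difference at least $\delta_{s+1}/2$. Each one on $c$ or $a$ is followed by a gossip on bundle $s-1$, which restores at least a quarter of the difference. Thus $\delta_s\ge\min\{1/4,\delta_{s+1}/32\}$, and likewise $\delta_1\ge\delta_2/2$. Every nonzero difference between neighbors is therefore at least $32^{-L}$. The delay of $2^L$ steps persists if ties are detected with any tolerance below $32^{-L}$.

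\subsection{Random Initial Values}\label{typical}

The cone $\mathcal U$ requires the class means to be sorted, which is very unlikely for independent data. With longer queues, the protocol can be made to do the sorting itself.

\begin{theorem}\label{random}
There are a constant $c>0$ and a sequence of connected graphs with prescribed initial queues, whose numbers of vertices $n$ tend to infinity, such that the following holds. Let the $y_i$ be independent samples from any fixed distribution, and let $\alpha<\beta$ satisfy $\Pr(y_i\le\alpha)>0$ and $\Pr(y_i\ge\beta)>0$. With probability tending to one, there are agents $i$ and $j$ with $y_i\le\alpha$ and $y_j\ge\beta$, neither of which gossips during the first $2^{c\,n^{1/3}/\log n}$ steps of Protocol II. In particular $e(t)\ge(\beta-\alpha)/2$ throughout these steps.
\end{theorem}

We use the chain of \S\ref{counter} with
$$L=2N-1,\qquad J=\lceil3N^2\ln N\rceil,\qquad M=J+N,$$
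where $N\ge2$, and with the least $r$ which satisfies (\ref{size}). Its lift has $n_0=2N\cdot2^r=\Theta(N^3\log^2N)$ agents. We rotate the words (\ref{words}) so that for each odd $s$, the link $a^s_{(s+1)/2}$ is in front at both of its ends. This specifies every queue, and the rotations are admissible.

For $1\le p\le N$, call sites $2p-2$ and $2p-1$ the {\em $p$th pair}. Let $w_p(0)$ be the mean of their initial values, and define
\begin{equation}\label{heat}
w_p(j+1)=\tfrac14\big(w_{p-1}(j)+2w_p(j)+w_{p+1}(j)\big),\qquad w_0=w_1,\quad w_{N+1}=w_N .
\end{equation}
We call the initial values {\em good} if $w_1(J)<\cdots<w_N(J)$. Initial values on the lift are good if their class means are. Theorem \ref{random} will follow from two lemmas.

\begin{lemma}\label{sort}
If the initial values are good, then the chain is armed at time $t_0=h(2M-1)$. Before time $t_0$, site $L$ does not move $a_1^L$. Moreover, at each of these times site $L$ is requesting, or has a pause in front, or has in front a link which is in front at both ends.
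\end{lemma}

\begin{lemma}\label{likely}
Let $N$ be sufficiently large. If any $n_0$ real numbers, not all equal, are assigned to the agents of the lift in uniformly random order, then they are good with probability at least $1/8$.
\end{lemma}

\begin{proofof}{Lemma \ref{sort}}
Put $t(k,s)=h(2k-s-1)$. Call $(k,s)$ an {\em appointment} if $1\le k\le M$, $1\le s\le L$ and $t(k,s)\ge0$. Say that it is {\em kept} if $a_k^s$ is in front at both ends at time $t(k,s)$. The appointments at time $0$ are kept by construction, and they involve all sites.

Suppose that $(k,s)$ is kept. By (M), both sites move $a_k^s$ to the end and bundle $s$ becomes level. At both sites the next $h-1$ symbols are pauses or links of bundle $s$. The two sites therefore pass these symbols in the next $h-1$ steps, regardless of what other sites do. Now
$$t(k,s)+h=t(k,s-1)=t(k+1,s+1).$$
At this time site $s-1$ has $a_k^{s-1}$ in front if $s\ge2$, and site $s$ has $a_{k+1}^{s+1}$ in front if $s<L$ and $k<M$. Sites $0$ and $L$ reach their next links $2h$ steps after an appointment. By induction on time, all appointments are kept, and a site takes part in no other gossip until its appointments are over.

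Up to time $t(M,L)=2hJ$, the chain thus averages alternately across all odd bundles and across all even bundles. So after step $2hj$, $0\le j\le J$, both sites of the $p$th pair hold $w_p(j)$. Since the initial values are good, after step $2hJ$ the values are ordered and the even bundles are strict. Later gossips preserve the order.

Every appointment after time $2hJ$ is a true gossip. At time $2hJ+h$ this holds because the even bundles are strict. A later appointment $(k,s)$ has $s<L$, and its bundle was made strict $h$ steps earlier by the appointment $(k,s+1)$.

For $s\ge2$, the last appointment of site $s$ is $(M,s)$. It is followed by at least $h$ pauses, after which $c_1^s$ is in front, or $a_1^L$ if $s=L$. By then the gossip at time $t(M,s-1)=t(M,s)+h$ has made bundle $s$ strict. So site $s$ is requesting. Its request is not accepted before $t_0$, because in that time site $s-1$ is either passing pauses or requesting. At time $t_0=t(M,1)+h$, the queue of site $1$ begins with $R_1^2$ and that of site $0$ with $\pz^ha_1^1$. Only front symbols have been moved, so the chain is armed.

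Finally, site $L$ has kept appointments on $a_N^L,\ldots,a_M^L$, has passed pauses, and has requested on $a_1^L$. Since $N\ge2$, this proves the remaining assertions.
\end{proofof}

\begin{proofof}{Lemma \ref{likely}}
Let $\rho>0$ be the difference between the largest and the smallest of the numbers. Take $N$ so large that $n_0\le N^4$. The differences $D_p=w_{p+1}-w_p$, $1\le p\le N-1$, obey the recursion in (\ref{heat}) with boundary values $D_0=D_N=0$. Hence
$$D_p(J)=\sum_{l=1}^{N-1}\xi_l\lambda_l^J\sin\frac{l\pi p}N,\qquad
\lambda_l=\cos^2\frac{l\pi}{2N},\qquad
\xi_l=\frac2N\sum_{p=1}^{N-1}D_p(0)\sin\frac{l\pi p}N .$$
We have $|\xi_l|\le2\rho$ and $\lambda_1^J\le(1-N^{-2})^J\le N^{-3}$. For $l\ge2$ we also have $\lambda_l\le\lambda_2\le\lambda_1^4$, because $0\le\cos2\theta\le\cos^4\theta$ for $0\le\theta\le\pi/4$. Using $|\sin l\theta|\le l\sin\theta$ on $[0,\pi]$, we obtain
$$D_p(J)\ \ge\ \lambda_1^J\sin\frac{\pi p}N\,\Big(\xi_1-\lambda_1^{3J}\sum_{l\ge2}l|\xi_l|\Big)\ \ge\ \lambda_1^J\sin\frac{\pi p}N\,\big(\xi_1-\rho N^{-7}\big).$$
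It is thus enough to show that $\xi_1>\rho N^{-7}$ with probability at least $1/8$.

Let $p(i)$ be the pair containing the class of agent $i$. Summation by parts gives
$$\xi_1=\frac2{n_0}\sum_i\phi_{p(i)}\,y_i,\qquad\phi_p=\sin\frac{\pi(p-1)}N-\sin\frac{\pi p}N .$$
The coefficients satisfy $\phi_{N+1-p}=-\phi_p$ and
$$\phi_{p+1}-\phi_p=4\sin\frac{\pi p}N\,\sin^2\frac\pi{2N}\ge\frac8{N^3},\qquad1\le p\le N-1 .$$

Mark one largest and one smallest number. With probability at least $1-1/N\ge1/2$ they are assigned to different pairs. In that event, exchanging them changes $\xi_1$ by at least $16\rho/(n_0N^3)\ge16\rho N^{-7}$. So at least one of the two assignments has $|\xi_1|\ge8\rho N^{-7}$. The exchange is an involution on this event, and therefore $|\xi_1|\ge8\rho N^{-7}$ with probability at least $1/4$. Reversing the order of the pairs preserves the uniform distribution and changes the sign of $\xi_1$. Hence $\xi_1\ge8\rho N^{-7}$ with probability at least $1/8$.
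\end{proofof}

\begin{proofof}{Theorem \ref{random}}
Take $K=\lceil\ln N\rceil$ disjoint copies of the lift. In each copy choose one agent of class $L$, called the {\em gateway}, and attach a new leaf to it. Join the gateways by a path. The new neighbors of a gateway are placed at the end of its initial queue. The resulting graph is connected and has $n=K(n_0+1)=\Theta(N^3\log^3N)$ vertices. Thus $L=\Theta(n^{1/3}/\log n)$.

Consider a copy whose initial values are good, and first run it in isolation. Lemmas \ref{lift} and \ref{sort} and Proposition \ref{armed} give two facts about its gateway at all times before $t_0+2^L$. It does not move the label corresponding to $a_1^L$. And it is always tied, or requesting, or preferred by its own preferred neighbor.

Now restore the new edges. By the first fact, the new labels remain behind $a_1^L$, so the gateway never prefers a new neighbor. By the second, it never accepts one, since whenever it is listening it has a request from the neighbor at the front of its queue. By induction on time, the copy evolves as it does in isolation until time $t_0+2^L$. In particular its leaf does not gossip during the first $2^L$ steps.

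The initial values in a copy are exchangeable, and the probability that they are all equal tends to zero. By Lemma \ref{likely}, each copy is good with probability at least $1/9$ once $N$ is large. The copies and the leaves are independent. Put $\eta=\min\{\Pr(y_i\le\alpha),\Pr(y_i\ge\beta)\}>0$. With probability at least $1-2(1-\eta/9)^K$, some good copy has a leaf with value at most $\alpha$ and some good copy has a leaf with value at least $\beta$. This probability tends to one.
\end{proofof}

\section{Concluding Remarks}

Whether a virtual gossip is recorded by one agent or by both decides whether the worst case convergence time of these protocols is exponential or polynomial. Perturbing the initial values does not remove the difference, and on suitable graphs neither does drawing them at random, because the ties responsible for it are produced by the gossips themselves. Since the two-sided rule needs no additional transmissions, the results give a strong reason to prefer Protocol III.

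Our lower bounds concern specially constructed graphs and initial queues, and we have not tried to optimize the constants $27$ and $32$. We do not know whether a superpolynomial slowdown can be typical when the initial queues are also random, or for random initial values on graphs of bounded degree. With no bound on the degree, Theorems \ref{upper} and \ref{lower} place the worst case period of Protocol II between $2^{\Omega(n)}$ and $2^{O(n\log n)}$, and closing this gap remains open.

\end{document}
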